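# Segmenting Movemes in White Noise of Unknown Level: Sharp Rates from Sampled Positions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the switches between linear motion primitives can be located from noisy samples of the position when the dynamics is driven by white noise. The primitives are scalar systems of known order with unknown parameters in a known compact set. We assume a minimum dwell time, separation of consecutive parameters, and excitation of every segment. When the sampling period and the noise intensities are small, a weighted least squares estimator recovers the number, labels and times of the switches with high probability, without knowing either noise level. Any fixed noise amplitude per sample is allowed if the sampling is fast enough. The timing error is bounded explicitly in terms of the two intensities, the sampling period and the order of contact between consecutive primitives. For Gaussian noise, and at interior points of the model class, we prove matching lower bounds with no logarithmic gap.

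**Keywords:** segmentation, identification, switched systems, change points, minimax estimation

## 1. INTRODUCTION

A machine that reads a movement as a sequence of primitives must decide when one primitive ends and the next begins. (Del Vecchio et al., 2002) model these primitives, or movemes, as second order linear systems. Their main theorem concerns one switch, a parameter uncertainty $\delta$, and a realization of white noise of amplitude at most $d$. If $d$ and $\delta$ are small and the search is confined to a neighborhood of the true switch, it bounds the timing error by a multiple of $\sqrt{d+\delta}$. (Del Vecchio et al., 2003) develop the robustness analysis for sequences of movemes. The bound uses only the size of the disturbance. We ask what can be achieved when its whiteness is also used, and when the data are noisy samples of the position alone.

Parts of this question have been studied in statistics. A drift jump in a fully observed system with small noise $\sigma$ can be located to order $\sigma^2$; see (Kutoyants, 1994), which also treats partially observed systems. With measurement noise alone the problem is one of segmented regression (Feder, 1975), or of change point estimation from indirect data (Goldenshluger et al., 2006; Frick et al., 2014). For piecewise polynomials, (Yu et al., 2022) locate a jump of the $r$th derivative from $N$ samples to order $(\log N/N)^{1/(2r+1)}$. (Chen, 2021) shows that uniform and pointwise rates differ for broken lines. (Zhang and Yao, 2026) treat many changes in nonlinear differential equations. Their model has no process noise, and their localization theorem requires uniformly well conditioned parameter sensitivities on windows of a few samples. This excludes dense sampling of a continuous movement.

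We treat process noise, measurement noise and sampling together, in all relative sizes, for systems of any order and an unknown number of switches. Under the dwell time, separation and excitation conditions of Definition 1, Theorem 10 bounds the error of a global estimator that is not told the noise levels. The parameter uncertainty affects only the constants. The noise intensities must be small, but the amplitudes per sample need not be. Theorem 13 shows that the rates are optimal for Gaussian noise of the same intensities.

The rates depend on the order $k$ to which the two accelerations agree at the switch. For second order movemes, $N$ samples, and a disturbance of fixed amplitude per sample, they are as follows.

| | $k=0$ | $k=1$ | $k=2$ (worst case) |
|---|---|---|---|
| exact positions | $N^{-1}$ | $N^{-1/3}$ | $N^{-1/5}$ |
| noisy positions, at a fixed activity | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/6}$ |
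| noisy positions, uniformly near that activity | $N^{-1/2}$ | $N^{-1/6}$ | $N^{-1/9}$ |

Several tools are borrowed. Our cost is the smoothing spline norm (Wahba, 1990), and we analyze it by the basic inequality and peeling (van de Geer, 2000). Its scale is chosen by comparing block variances, in the spirit of (Allan, 1966) and (Lepski, 1990). The lower bounds use Le Cam's two point method (Tsybakov, 2009) and moment matching, which also separates uniform from pointwise rates in finite mixtures (Heinrich and Kahn, 2018).

## 2. MOVEMES AND THEIR ORDER OF CONTACT

Time is normalized to $[0,1]$ and the order $n\ge1$ is fixed. The models are

$$y^{(n)}=\theta^T\varphi[y],\qquad \varphi[y]=(-y^{(n-1)},\dots,-y,1)^T .$$

Equivalently $L_\theta y=\theta^{n+1}$, where $\theta=(\theta^1,\dots,\theta^{n+1})$ and $L_\theta y=y^{(n)}+\theta^1y^{(n-1)}+\dots+\theta^ny$. The movemes are finitely many disjoint compact subsets of $\mathbb R^{n+1}$, of any diameter, with union $\Theta$. We also fix a compact set $\mathcal X\subset\mathbb R^n$ and a number $\kappa\in(0,1)$.

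**Definition 1.** An *activity* $p$ consists of an integer $m\ge0$, times $0=\tau_0<\dots<\tau_{m+1}=1$, parameters $\theta_0,\dots,\theta_m\in\Theta$ and an initial state $x_0\in\mathcal X$. Put $\theta_p(t)=\theta_j$ on $[\tau_j,\tau_{j+1})$. The *nominal output* $y_p$ is the $C^{n-1}$ solution of $y^{(n)}=\theta_p(t)^T\varphi[y]$ with $(y,\dots,y^{(n-1)})(0)=x_0$. The activity is *admissible* if, for all $j$,

$$\tau_{j+1}-\tau_j\ge\kappa,\qquad|\theta_j-\theta_{j-1}|\ge\kappa,\qquad\int_{\tau_j}^{\tau_{j+1}}\varphi[y_p]\varphi[y_p]^Tdt\succeq\kappa I. \tag{1}$$

The last condition is a quantitative form of the nonsingularity required in (Del Vecchio et al., 2002). The set $\mathcal P$ of admissible activities is a finite disjoint union, over $m$, of compact sets.

Let $y_j$ be the output of model $\theta_j$ on all of $[0,1]$ that agrees with $y_p$ on the $j$th segment, and put $z_j=y_j-y_{j-1}$. Continuity of the state gives $z_j^{(i)}(\tau_j)=0$ for $i<n$.

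The sampling instants are $t_i=iT_s$, $1\le i\le N$, with $T_s=1/N$. We write $Sf=(f(t_i))_i$, and $|f|_J$ for the root mean square of the samples in an interval $J$. We set $\nu=2n+2$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$, the movemes, $\mathcal X$, $\kappa$ and the fourth moment bound of Section 3.

**Lemma 2.** (i) Let $f$ be the difference of outputs of two models in $\Theta$. If $J$ has length $\kappa/2$ and $T_s$ is small, then $\|f\|_{C^{2n+1}[0,1]}\lesssim|f|_J$.

(ii) Let $Q$ be a polynomial of degree at most $2n$. If $J\subset[0,1]$ has length $\lambda\ge\nu T_s$ and $t$ is within $\lambda$ of $J$, then $\sum_i\lambda^i|Q^{(i)}(t)|\lesssim|Q|_J$.

*Proof.* (i) The function $f$ solves $\frac d{dt}L_\theta L_{\theta'}f=0$, an equation of order $2n+1$. A nonzero solution cannot vanish on an interval. Compactness in $\theta,\theta',J$ and the normalized initial data therefore gives $\|f\|_{C^{2n+1}}^2\lesssim\int_Jf^2$. Replacing the integral by a Riemann sum costs $O(T_s)\|f\|_{C^1}^2$.

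(ii) Rescale $J$ to unit length. If the rescaled grid is fine enough, Riemann sums compare $|Q|_J$ with the $L^2$ norm of $Q$. Otherwise $J$ contains a bounded number of well separated nodes, at least $2n+1$, and Lagrange interpolation applies. □

**Lemma 3.** The map $p\mapsto y_p\in L^2$ is injective on $\mathcal P$ and has a uniformly continuous inverse. Moreover $\sum_{i=0}^n|z_j^{(n+i)}(\tau_j)|\gtrsim1$ on $\mathcal P$.

*Proof.* Suppose $y_p=y_{p'}$. On an interval where $\theta_p=\theta_j$ and $\theta_{p'}=\theta'$, we have $(\theta_j-\theta')^T\varphi[y_j]=0$. This extends to $[0,1]$ by analyticity, so $\theta_j=\theta'$ by (1). Consecutive parameters differ, so the switching times agree and $p=p'$. A continuous injection of a compact set has a uniformly continuous inverse.

If the sum vanished, $z_j$ would solve an equation of order $2n+1$ with zero initial data. Then $y_j=y_{j-1}$, and the same argument would give $\theta_j=\theta_{j-1}$. Compactness makes the bound uniform. □

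**Definition 4.** The *order of contact* of the $j$th switch is the least $k\ge0$ with $z_j^{(n+k)}(\tau_j)\ne0$.

Lemma 3 shows that $k\le n$, and every such order occurs. To see this, take two models whose poles $\mu_1,\dots,\mu_{2n}$ are distinct and nonzero, and put $\mu_0=0$. The real function

$$f(t)=\sum_{i=0}^{2n}\frac{e^{\mu_i(t-\tau)}}{\prod_{l\ne i}(\mu_i-\mu_l)}$$

has a zero of order exactly $2n$ at $\tau$. If the models have different equilibria, a nonzero multiple of $f$ is a difference of their outputs, which gives $k=n$. If the equilibria coincide, $f^{(n-k)}$ gives any $k<n$. Every pole appears in these outputs, so (1) holds strictly for small $\kappa$.

## 3. SEGMENTATION PROBLEM

Let $p^*\in\mathcal P$ be the true activity; a star marks the quantities attached to it. The data are

$$y^{(n)}=\theta_{p^*}(t)^T\varphi[y]+\sigma\dot W,\qquad Y_i=y(t_i)+\eta\xi_i, \tag{2}$$

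with initial state $x_0^*$. The process $W$ is either a standard Brownian motion, or is *held* between samples, meaning that $\dot W=T_s^{-1/2}\omega_i$ on $(t_{i-1},t_i]$. The $\xi_i$ and $\omega_i$ are independent and centered, with unit variance and fourth moments bounded by a fixed constant. The $\xi_i$ are independent of $W$. In both cases, for deterministic $f$ and $a$,

$$\Big\|\int f\,dW\Big\|_4\lesssim\|f\|_{L^2},\qquad\|a^T\xi\|_4\lesssim|a|, \tag{3}$$

where $\|\cdot\|_4$ is the $L^4$ norm of a random variable.

A held disturbance of standard deviation $d$ has intensity $\sigma=d\sqrt{T_s}$. The intensity of the measurement noise is $\rho=\eta\sqrt{T_s}$. Either may vanish, but not both. Define

$$\varepsilon=\max(\sigma,\rho),\qquad\ell=\max\{T_s,(\rho/\varepsilon)^{1/n}\}. \tag{4}$$

The rates are

$$\begin{aligned}
s_k&=\varepsilon^{2/(2k+1)},& r_k&=s_k+(\varepsilon\sqrt\ell)^{1/(k+1)}\quad(0\le k\le n),\\
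R_k&=s_k+\sqrt{s_k\ell}\quad(0\le k<n),\qquad& R_n&=s_n+(\varepsilon\ell^n)^{2/(4n+1)}+T_s .
\end{aligned} \tag{5}$$

Let $H$ be the Sobolev space with norm $\|u\|_H^2=\sum_{i<n}u^{(i)}(0)^2+\int_0^1(u^{(n)})^2$. For $\lambda\in[T_s,1]$ and $v\in\mathbb R^N$, define the approximation error

$$E_\lambda(v)=\min_{u\in H}\big\{\|u\|_H^2+\lambda^{-2n}T_s|v-Su|^2\big\}=v^T\Sigma_\lambda^{-1}v. \tag{6}$$

Here $\Sigma_\lambda=SS^\dagger+\lambda^{2n}T_s^{-1}I$, and $S^\dagger$ is the adjoint of $S:H\to\mathbb R^N$. Let $\hat p_\lambda$ be a measurable minimizer of $E_\lambda(Y-Sy_p)$ over all of $\mathcal P$.

In the rest of this section $(\varepsilon,\ell)$ may be any pair with

$$T_s\le\ell\le1,\qquad\sigma\le\varepsilon,\qquad\rho\le\varepsilon\ell^n, \tag{7}$$

and the rates (5) are computed from that pair. The pair (4) is one such choice.

We use the Hilbert norm $\|v\|=\varepsilon^{-1}E_\ell(v)^{1/2}$, and identify a function with its samples inside this norm and its inner product. By (6),

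$$\|f\|\le\varepsilon^{-1}\|f\|_H,\qquad\|v\|\le\varepsilon^{-1}\ell^{-n}T_s^{1/2}|v|. \tag{8}$$

The minimizing $u$ in (6) shows that $|v|_{[0,1]}\lesssim\varepsilon\|v\|$. On an interval $J$ of length $\lambda\ge\nu T_s$, this $u$ is within $\lambda^{n-1/2}\|u\|_H$ of a Taylor polynomial $Q$ of degree less than $n$. Hence

$$|v-Q|_J\lesssim\varepsilon\|v\|(\lambda+\ell)^n\lambda^{-1/2}. \tag{9}$$

### 3.1 Nominal case

We first show what closeness of two nominal outputs implies for their switches. For $0<h\le1$ put

$$M_j(h)=\sum_{i=0}^n|z_j^{*(n+i)}(\tau_j^*)|h^i,\qquad A_j(h)=\frac{M_j(h)\sqrt h}{\varepsilon}\Big(\frac h{h+\ell}\Big)^n .$$

Lemma 3, Taylor's formula and the definition of $A_j$ give

$$M_j(h)\gtrsim h^n,\qquad\sup_{|t-\tau_j^*|\le h}|z_j^{*(n)}(t)|\lesssim M_j(h),\qquad\sqrt2\le\frac{A_j(h)}{A_j(h/2)}\le2^{2n+1}. \tag{10}$$

**Lemma 5.** There is $c_0>0$ with the following property. Let $p\in\mathcal P$ and $D=\|y_p-y_{p^*}\|$, and suppose $\varepsilon D\le c_0$ and $T_s\le c_0$. Then $m=m^*$, and $h_j=|\tau_j-\tau_j^*|$ tends to zero uniformly as $\varepsilon D+T_s\to0$. With $w_j=y_j-y_j^*$,

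$$\|w_j\|_{C^{2n+1}}+|\theta_j-\theta_j^*|\lesssim\varepsilon D, \tag{11}$$

$$|z_j^{*(i)}(\tau_j)|\lesssim\varepsilon D\,(h_j+\ell)^{n-i-1/2}\qquad(0\le i<n), \tag{12}$$

$$A_j(h_j)\lesssim D\qquad\text{if }h_j\ge\nu T_s. \tag{13}$$

*Proof.* Put $v=y_p-y_{p^*}$. Nominal outputs are uniformly bounded and Lipschitz, so $\int v^2\lesssim(\varepsilon D)^2+T_s$. Lemma 3 gives the first two claims, and we may assume that all $h_j\le\kappa/8$.

On the central interval of length $\kappa/2$ of the $j$th true segment, $v=w_j$. Lemma 2(i) therefore bounds $w_j$. The identity $(\theta_j-\theta_j^*)^T\varphi[y_j^*]=L_{\theta_j}w_j$ and (1) complete the proof of (11).

Since $z_j-z_j^*=w_j-w_{j-1}$, we have

$$z_j^{*(i)}(\tau_j)=(w_{j-1}-w_j)^{(i)}(\tau_j)\qquad(i<n).$$

Put $\lambda=\nu(h_j+\ell)$. If $\lambda>\kappa/4$, then (12) follows from (11). Otherwise apply (9) on $J=[\tau_j-2\lambda,\tau_j+2\lambda]$. On the first quarter $J_-$ of this interval $v=w_{j-1}$, and on the last quarter $J_+$ we have $v=w_j$. Let $Q_-$ and $Q_+$ be the Taylor polynomials of degree $n-1$ of these two functions at $\tau_j$. Their remainders on $J$ are $O(\varepsilon D\lambda^n)$ by (11), so

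$$|Q_\pm-Q|_{J_\pm}\lesssim\varepsilon D\lambda^{n-1/2}.$$

Lemma 2(ii) bounds $(Q_\pm-Q)^{(i)}(\tau_j)$ by $O(\varepsilon D\lambda^{n-i-1/2})$. Subtracting gives (12).

Finally let $h=h_j\ge\nu T_s$, and let $J$ be the interval between $\tau_j$ and $\tau_j^*$. On $J$ the function $v$ equals $w_{j-1}-z_j^*$ or $w_j+z_j^*$. By (9) and (11), some polynomial $Q$ of degree less than $n$ satisfies

$$|z_j^*-Q|_J\lesssim\varepsilon D(h+\ell)^nh^{-1/2}.$$

The Taylor polynomial of degree $2n$ of $z_j^*$ at $\tau_j^*$ has no terms of degree less than $n$. By Lemma 2(ii), the left side is at least $ch^nM_j(h)-Ch^{2n+1}$. By (10), the second term is at most half the first when $c_0$, and hence $h$, is small. This proves (13). □

**Lemma 6.** Fix $D_0,\gamma>0$. Suppose $\|y_p-y_{p^*}\|\le D_0$ and $\varepsilon+T_s$ is sufficiently small. With the threshold and constants also depending on $D_0$ and $\gamma$:

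(a) $h_j\lesssim R_n$;

(b) $h_j\lesssim R_k$ for every $k<n$ such that $|z_j^{*(n+k)}(\tau_j^*)|\ge\gamma$;

(c) $h_j\lesssim r_k$ if the true switch has order of contact $k$ and $|z_j^{*(n+k)}(\tau_j^*)|\ge\gamma$.

*Proof.* We drop the index $j$.

(a) Either $h<\nu T_s$, or (10) and (13) give $h^{2n+1/2}\lesssim\varepsilon(h+\ell)^n$. The cases $h\ge\ell$ and $h<\ell$ give the first two terms of $R_n$.

In (b) and (c) we may assume that $h>0$, and that $|z^{*(n+k)}|\ge\gamma/2$ between $\tau^*$ and $\tau$.

(b) The function $f=z^{*(n-k-1)}$ and its first $k$ derivatives vanish at $\tau^*$. Take its divided difference on the nodes $\tau^*$ and $\tau$, each repeated $k+1$ times. The mean value theorem for divided differences gives an intermediate point $t'$ with

$$\frac{z^{*(n+k)}(t')}{(2k+1)!}=\frac1{k!}\,\frac{d^k}{dt^k}\frac{f(t)}{(t-\tau^*)^{k+1}}\bigg|_{t=\tau}.$$

By Leibniz's rule and (12),

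$$1\lesssim\sum_{i=0}^kh^{i-2k-1}\,\varepsilon(h+\ell)^{k-i+1/2}\lesssim\varepsilon h^{-2k-1}(h+\ell)^{k+1/2}.$$

Thus $h^2\lesssim s_k(h+\ell)$, which implies $h\lesssim R_k$.

(c) Taylor's formula gives $|z^{*(n-1)}(\tau)|\gtrsim h^{k+1}$. Then (12) gives $h^{k+1}\lesssim\varepsilon(h+\ell)^{1/2}$, which implies $h\lesssim r_k$. □

### 3.2 Perturbed case

We now show that the fitted output stays at a bounded distance from the true nominal output. Put $\zeta=Y-Sy_{p^*}$ and $Z(v)=\langle\zeta,v\rangle$. Let

$$K_s(t)=\frac{(t-s)^{n-1}}{(n-1)!}1_{t\ge s},$$

so that $\int f(s)K_s\,ds$ is the $n$-fold integral of $f$.

**Lemma 7.** For deterministic $v$, $\|Z(v)\|_4\lesssim\|v\|$. For a bounded deterministic function $f$ on an interval $J$ of length $h$, and $t_0\in J$,

$$\Big\|\sup_{t\in J}\Big|Z\Big(\int_{t_0}^tf(s)K_s\,ds\Big)\Big|\Big\|_4\lesssim\varepsilon^{-1}\sqrt h\,\sup_J|f|. \tag{14}$$

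*Proof.* Let $G$ be the solution operator of $L_{\theta_{p^*}(t)}u=f$ with zero initial state. By Gronwall's inequality it is uniformly bounded from $L^2$ to $H$. Linearity of (2) gives $\zeta=\sigma SG\dot W+\eta\xi$. With $a=\varepsilon^{-2}\Sigma_\ell^{-1}v$,

$$Z(v)=\sigma\int G^\dagger S^\dagger a\,dW+\eta a^T\xi .$$

By (3) and (7),

$$\|Z(v)\|_4^2\lesssim\sigma^2a^TSS^\dagger a+\eta^2|a|^2\le\varepsilon^2a^T\Sigma_\ell a=\|v\|^2.$$

By (8), the increment of the continuous process in (14) over an interval of length $2^{-q}h$ has $L^4$ norm $O(\varepsilon^{-1}2^{-q/2}\sqrt h\sup|f|)$. Taking the maximum over the $2^q$ dyadic intervals costs a factor $2^{q/4}$. Summing over $q$ proves (14). □

**Lemma 8.** Assume (7) and $T_s\le c_0$. Uniformly in $p^*\in\mathcal P$ and $x\ge1$,

$$\mathbb P\big(\|y_{\hat p_\ell}-y_{p^*}\|>x\big)\lesssim x^{-2}+\varepsilon^4 .$$

*Proof.* Write $p=\hat p_\ell$, $v=y_p-y_{p^*}$ and $D=\|v\|$. Minimality gives $D^2\le2Z(v)$.

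*Step 1: localization.* For $f\in H$, let $[f]$ be the sum of $\sum_{i<n}|f^{(i)}(0)|$, the supremum of $|f^{(n)}|$, and the total variation of $f^{(n)}$. Put

$$U_0=\varepsilon\sum_{i<n}|Z(t^i)|+\varepsilon\sup_{0\le t\le1}\Big|Z\Big(\int_0^tK_s\,ds\Big)\Big| .$$

Lemma 7 gives $\|U_0\|_4\lesssim1$. Taylor's formula, integration by parts and (8) give

$$|Z(f)|\le U_0[f]/\varepsilon,\qquad\|f\|\le[f]/\varepsilon, \tag{15}$$

simultaneously for all $f$. Since $[v]\lesssim1$, we obtain $(\varepsilon D)^2\lesssim\varepsilon U_0$. Outside an event of probability $O(\varepsilon^4)$, Lemma 5 therefore applies. We work outside that event.

*Step 2: separating the switches.* Define the oriented integral

$$F_j(\tau)=\int_{\tau_j^*}^\tau z_j^{*(n)}(s)K_s\,ds,$$

and put $F=\sum_jF_j(\tau_j)$. The function $f_0=v+F$ has the initial state of $w_0$, and $f_0^{(n)}=w_j^{(n)}$ on $(\tau_j,\tau_{j+1})$. Thus $[f_0]\lesssim\varepsilon D$ by (11), and (15) gives

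$$|Z(f_0)|\lesssim U_0D,\qquad\|F\|\lesssim D. \tag{16}$$

Let $V\subset\mathbb R^N$ be spanned by the samples of $(t-\tau_j^*)^i1_{t\ge\tau_j^*}$ for all $j$ and $i<n$, together with the coordinate vectors of the instants within $\nu T_s$ of a true switch. This space is deterministic and has bounded dimension. By Lemma 7, the norm $U_1$ of the orthogonal projection of $\zeta$ on $V$ satisfies $\|U_1\|_4\lesssim1$.

The function

$$\tilde K_{j,s}(t)=K_s(t)-\frac{(t-s)^{n-1}}{(n-1)!}1_{t\ge\tau_j^*}$$

is supported between $s$ and $\tau_j^*$, and is bounded by $|s-\tau_j^*|^{n-1}$. Set

$$B_j(\tau)=\begin{cases}0,&|\tau-\tau_j^*|<\nu T_s,\\[2pt] \int_{\tau_j^*}^\tau z_j^{*(n)}(s)\tilde K_{j,s}\,ds,&\nu T_s\le|\tau-\tau_j^*|<\ell,\\[2pt] F_j(\tau),&\text{otherwise.}\end{cases}$$

In all three cases the samples of $F_j(\tau)-B_j(\tau)$ belong to $V$.

*Step 3: the remainders.* For $h\in\{1,\frac12,\frac14,\dots\}$, with suprema over $h/2<|\tau-\tau_j^*|\le h$, we claim that

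$$\sup\|B_j(\tau)\|+\big\|\sup|Z(B_j(\tau))|\big\|_4\lesssim A_j(h). \tag{17}$$

The second case in the definition of $B_j$ occurs only if $\nu T_s\le h<2\ell$. Then (8) gives $\|\tilde K_{j,s}\|\lesssim\varepsilon^{-1}\ell^{-n}h^{n-1/2}$ for $|s-\tau_j^*|\le h$. By (10), Lemma 7 and Minkowski's inequality, its contribution to (17) is $O(\varepsilon^{-1}\ell^{-n}h^{n+1/2}M_j(h))$. The third case occurs only if $h\ge\ell$. By (8), (10) and (14), its contribution is $O(\varepsilon^{-1}\sqrt hM_j(h))$. Each contribution is $O(A_j(h))$ in its range, which proves the claim.

Define

$$U_2=\sum_j\sum_h(1+A_j(h))^{-3/2}\sup|Z(B_j(\tau))|.$$

By (10), consecutive values of $A_j(h)$ have ratio at least $\sqrt2$. Hence $\sum_hA_j(h)(1+A_j(h))^{-3/2}\lesssim1$, and $\|U_2\|_4\lesssim1$.

*Step 4: conclusion.* For each $j$, either $B_j(\tau_j)=0$, or (10) and (13) give $A_j(h)\lesssim D$ for the dyadic $h$ with $h/2<h_j\le h$. Therefore

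$$\|B_j(\tau_j)\|\lesssim D,\qquad|Z(B_j(\tau_j))|\lesssim U_2(1+D)^{3/2}.$$

By (16), the vector $F-\sum_jB_j(\tau_j)\in V$ has norm $O(D)$, so the value of $Z$ on it is $O(U_1D)$. Altogether,

$$D^2\lesssim(U_0+U_1)D+U_2(1+D)^{3/2}.$$

It follows that $D\lesssim(1+U_0+U_1+U_2)^2$. Markov's inequality finishes the proof. □

## 4. THE SEGMENTATION ALGORITHM

From now on $\varepsilon$ and $\ell$ have the values (4). The cost depends on the noise only through $\ell$, which we estimate on $[0,\kappa]$, where there is no switch.

Let $\lambda\in\{T_s,2T_s,4T_s,\dots\}$ satisfy $(n+1)\lambda\le\kappa$. Starting at $0$, form as many consecutive groups of $n+1$ blocks of duration $\lambda$ as fit in $(0,\kappa]$. Given a sample vector, take the $n$th difference of the $n+1$ block means in each group. Let $\Omega(\lambda)$ be $\sqrt\lambda$ times the root mean square of these differences. The algorithm is:

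- compute the pilot $\hat p_1$ and its residual $Y-Sy_{\hat p_1}$;
- let $\hat\ell$ be the smallest such $\lambda$ at which the residual satisfies $\Omega(\lambda)>2\Omega(T_s)$, or $\hat\ell=1$ if there is none;
- return $\hat p=\hat p_{\hat\ell}$.

**Lemma 9.** For every $\alpha\in(0,1)$ there is $\Lambda\ge1$ such that $\mathbb P(\ell/\Lambda\le\hat\ell\le\Lambda\ell)\ge1-\alpha$ for all $p^*\in\mathcal P$, provided $\varepsilon+T_s$ is small enough in terms of $\alpha$.

*Proof.* On $[0,\kappa]$ the residual consists of $\eta\xi$ and the samples of $\sigma\int K_s\,dW(s)+q$, where

$$q=\sigma\Big(G\dot W-\int K_s\,dW(s)\Big)-(y_{\hat p_1}-y_{p^*}).$$

By Gronwall's inequality, the $n$th derivative of the first term is $O(\sigma\sup|W|)$. The pair $(\varepsilon,1)$ satisfies (7), so Lemma 8 and (11) control the second term. Thus there is $C_\alpha$ such that $|q^{(n)}|\le C_\alpha\varepsilon$ on $(0,\kappa)$ with probability at least $1-\alpha/2$.

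The statistic $\Omega(\lambda)$ is a seminorm. Denote its values on the three parts of the residual by $\Omega_\xi,\Omega_W,\Omega_q$. On the event just described,

$$\Omega_q(\lambda)\le C_\alpha\varepsilon\lambda^{n+1/2}. \tag{18}$$

The $n$th difference of $K_s(t)$ in $t$, with step $\lambda$, is $\lambda^{n-1}b_n((s-t)/\lambda)$, where $b_n$ is the $n$-fold convolution of $1_{[0,1]}$. The contribution of $W$ to one group is therefore $\sigma\int f\,dW$, where $f$ is supported in that group, $0\le f\le\lambda^{n-1}$ and $\int f=\lambda^n$. These properties imply $\int f^2\asymp\lambda^{2n-1}$. They are preserved by averaging $f$ over sampling cells, which covers the held case. Hence

$$\mathbb E\,\Omega_\xi(\lambda)^2=c_n^2\rho^2,\qquad\mathbb E\,\Omega_W(\lambda)^2\asymp\sigma^2\lambda^{2n},\qquad c_n^2=\binom{2n}n .$$

There are $\asymp1/\lambda$ independent groups. By (3) and Chebyshev's inequality, each of $\Omega_\xi(\lambda)$ and $\Omega_W(\lambda)$ is within 10% of the square root of its second moment, except with probability $O(\lambda)$.

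We first show that the rule does not stop early. There is nothing to prove if $\ell/\Lambda\le T_s$. Otherwise $\rho=\varepsilon\ell^n$. Summing over the scales $\lambda\le\ell/\Lambda$ gives

$$\sum\lambda\le2/\Lambda,\qquad\sum\mathbb E\,\Omega_W(\lambda)^2\lesssim\Lambda^{-2n}\rho^2.$$

At these scales (18) gives $\Omega_q\le C_\alpha\Lambda^{-n}\rho$. Outside a further event whose probability tends to zero as $\Lambda\to\infty$, all these $\Omega(\lambda)$ lie in $[0.8c_n\rho,1.2c_n\rho]$. Then $\hat\ell\ge\ell/\Lambda$.

We next show that it does not stop late. There is nothing to prove if $\Lambda\ell\ge1$. Otherwise $\varepsilon=\sigma$, and for large $\Lambda$ there is an available scale $\lambda\in(\sqrt\Lambda\,\ell/2,\sqrt\Lambda\,\ell]$. It satisfies $\lambda\le\Lambda^{-1/2}$, so $\Omega_W(\lambda)\gtrsim\sigma\lambda^n$ except with probability $O(\Lambda^{-1/2})$. The second moments of $\Omega_\xi(\lambda)$, $\Omega_\xi(T_s)$ and $\Omega_W(T_s)$ are $O(\Lambda^{-n}\sigma^2\lambda^{2n})$. By (18), $\Omega_q(\lambda)$ and $\Omega_q(T_s)$ are at most $C_\alpha\Lambda^{-1/4}\sigma\lambda^n$. Outside a further event whose probability tends to zero as $\Lambda\to\infty$, we get $\Omega(\lambda)>2\Omega(T_s)$. Then $\hat\ell\le\Lambda\ell$. □

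These lemmas give the main result.

**Theorem 10.** Let $\alpha\in(0,1)$ and $\gamma>0$. There are $c,C>0$, depending only on $\alpha$, $\gamma$, the model class and the fourth moment bound, with the following property. Let the data follow (2) with any $p^*\in\mathcal P$, and suppose $\varepsilon+T_s\le c$. With probability at least $1-\alpha$, the estimate $\hat p$ has the correct number of switches, assigns every segment to the correct moveme, and satisfies $|\hat\theta_j-\theta_j^*|\le C\varepsilon$. On the same event, for every switch $j$:

(a) $|\hat\tau_j-\tau_j^*|\le CR_n$;

(b) $|\hat\tau_j-\tau_j^*|\le CR_k$ for every $k<n$ such that $|z_j^{*(n+k)}(\tau_j^*)|\ge\gamma$;

(c) $|\hat\tau_j-\tau_j^*|\le Cr_k$ if the switch has order of contact $k$ and $|z_j^{*(n+k)}(\tau_j^*)|\ge\gamma$.

*Proof.* Apply Lemma 9 with $\alpha/2$. The interval $[\ell/\Lambda,\Lambda\ell]$ contains at most $2\log_2\Lambda+2$ possible values $\lambda$ of $\hat\ell$. For each of them, the pair $(\Lambda^n\varepsilon,\lambda)$ satisfies (7), and its rates (5) are within a constant factor of those of $(\varepsilon,\ell)$.

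By Lemma 8 and a union bound, there is $D_0$ such that, with probability at least $1-\alpha/2$, each of the corresponding fitted outputs is within $D_0$ of $y_{p^*}$ in its own norm. Lemmas 5 and 6 now give the number of switches and all the error bounds. The labels are correct for small $\varepsilon$ because distinct movemes are a positive distance apart. □

To compare with (Del Vecchio et al., 2002), take $n=2$, $\eta=0$, movemes that are disjoint balls of radius $\delta$, and a held disturbance of amplitude at most $d$. Then $\varepsilon\le d\sqrt{T_s}$ and $\ell=T_s$. Theorem 10 gives

$$|\hat\tau-\tau^*|\lesssim(d^2T_s)^{1/5}+T_s$$

for every admissible switch, and $|\hat\tau-\tau^*|\lesssim(d+d^2)T_s$ when the acceleration jumps by at least $\gamma$. By Young's inequality the first bound is $O(\sqrt d+T_s)$. Neither bound has a term in $\delta$, and both tend to zero with $T_s$ for every fixed $d$. They hold with high probability, whereas the earlier bound is stated for an individual bounded realization.

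## 5. LOWER BOUNDS

In this section $W$ is Brownian and the $\xi_i$ are standard normal. We write $P_p$ for the law of $Y$ under $p$, and TV for total variation distance. We fix an *interior* activity $p^\circ$, meaning that the inequalities (1) are strict and $x_0^\circ$ is interior to $\mathcal X$. We also fix its $j$th switch, at time $\tau$ and with order of contact $k$. Constants may now depend on $p^\circ$.

**Lemma 11.** Let $p,p'\in\mathcal P$ differ only by a shift $h$ of one switching time. Suppose $S(y_{p'}-y_p)=Su+e$, where $u\in H$ has zero initial state. Then

$$\mathrm{TV}(P_p,P_{p'})\lesssim\sqrt{|h|}+\Delta,\qquad\Delta=\varepsilon^{-1}\big(\|u\|_H+\ell^{-n}T_s^{1/2}|e|\big).$$

*Proof.* Under $p$ we have $Y=Sy_p+\sigma SX_p+\eta\xi$, where $L_{\theta_p(t)}X_p=\dot W$ with zero initial state. The linear drifts of $X_p$ and $X_{p'}$ differ only during a time $|h|$, and the states have bounded second moments. By Girsanov's formula the relative entropy of their laws is $O(|h|)$. By Pinsker's inequality, replacing $X_{p'}$ by $X_p$ costs $O(\sqrt{|h|})$ in total variation.

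It remains to shift the mean by $Su+e$. This is achieved by adding $\sigma^{-1}L_{\theta_p(t)}u$ to $\dot W$ and $e/\eta$ to $\xi$. If $\sigma=\varepsilon$ and $\rho=\varepsilon\ell^n$, the relative entropy of this shift is $O(\Delta^2)$. By (4) there are only two other cases.

If $\sigma<\varepsilon$, then $\rho=\varepsilon$ and $\ell=1$. We replace $(u,e)$ by $(0,Su+e)$ and shift only $\xi$.

If $\rho<\varepsilon\ell^n$, then $\sigma=\varepsilon$ and $\ell=T_s$. Take a smooth $\chi_0$ supported in $(-\frac12,\frac12)$ with $\chi_0(0)=1$. The function $\sum_ie_i\chi_0((t-t_i)/T_s)$ has samples $e$, zero initial state, and $H$ norm $O(T_s^{1/2-n}|e|)$. We add it to $u$, replace $e$ by zero, and shift only $W$.

Each replacement increases $\Delta$ by at most a constant factor. □

The next lemma explains why the uniform rate can be slower than the pointwise one. A small change of the initial state makes the last $k$ state coordinates of the two movemes agree a second time.

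**Lemma 12.** For every sufficiently small $h\ne0$, one can change the initial state of $p^\circ$ by $O(|h|)$ so that the resulting $z=z_j$ satisfies

$$|z^{(i)}(t)|\lesssim|h|^{n+k-i}\qquad(|t-\tau|\le|h|,\ 0\le i\le n), \tag{19}$$

$$z^{(i)}(\tau+h)=0\qquad(n-k\le i<n). \tag{20}$$

The bound (19) also holds for $p^\circ$ itself.

*Proof.* We have $L_{\theta_j}z=g$, where $g=(\theta_j-\theta_{j-1})^T\varphi[y_{j-1}]$. Let $\psi(t)=t^{n-1}/(n-1)!+O(t^n)$ be the impulse response of $L_{\theta_j}$, continued analytically to negative times. Then

$$z^{(i)}(t)=\int_\tau^t\psi^{(i)}(t-s)g(s)\,ds\qquad(i<n). \tag{21}$$

At $p^\circ$ the function $g=g^\circ$ has a zero of order exactly $k$ at $\tau$, say with leading term $\gamma_0(t-\tau)^k$.

The state $x$ of $y_{j-1}$ satisfies $\dot x=Ax+b$, and $g=v^Tx+\text{const}$ for some vector $v$. We claim that the rows $v^TA^i$, $i<k$, are independent. Otherwise a nontrivial combination of the derivatives $g^{\circ(i)}$, $i<k$, would be constant in time, and its value at $\tau$ is zero. Then $g^\circ$ would solve a homogeneous equation of order less than $k$ with zero initial data, forcing $g^\circ\equiv0$. This proves the claim.

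The map $x_0\mapsto x(\tau)$ is an affine bijection. Hence for each $r<k$ there is a change of $x_0$ that adds to $g$ a function $g_r(t)=(t-\tau)^r+O(|t-\tau|^k)$. Choose $x_0$ so that $g=g^\circ+\sum_{r<k}\beta_rh^{k-r}g_r$.

By (21), conditions (20) form a linear system for $\beta$. Divide the equation for $z^{(n-1-i)}$ by $h^{k+i+1}/i!$. As $h\to0$, the coefficients converge to those of

$$\int_0^1(1-s)^i\Big(\gamma_0s^k+\sum_{r<k}\beta_rs^r\Big)ds=0\qquad(i<k).$$

This system is nonsingular, because its matrix pairs two bases of the polynomials of degree less than $k$ in $L^2$. For small $h$ there is therefore a bounded solution $\beta$. The change of $x_0$ is $O(|h|)$, and $|g|\lesssim|h|^k$ for $|t-\tau|\le|h|$. The same bound holds for $g^\circ$. Now (21) and $L_{\theta_j}z=g$ give (19). □

**Theorem 13.** Assume Gaussian noise, and let $p^\circ$ be an interior activity whose $j$th switch has order of contact $k$. There is $c>0$ such that the following holds whenever $\varepsilon+T_s\le c$.

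(a) There are $p,p'\in\mathcal P$ within $O(R_k)$ of $p^\circ$ that differ from each other only in $\tau_j$, by at least $cR_k$, and satisfy $\mathrm{TV}(P_p,P_{p'})\le1/2$.

(b) The same holds with $r_k$ in place of $R_k$ and with $p=p^\circ$.

Consequently every estimator, even one that knows the noise levels and all other parameters, errs by at least $cR_k/2$ in (a), and $cr_k/2$ in (b), with probability at least $1/4$ under one of the two activities.

*Proof.* For (a), let $p$ be given by Lemma 12. For (b), let $p=p^\circ$. Obtain $p'$ by moving $\tau$ to $\tau+h$. Both activities are admissible for small $h$. Put $w=y_{p'}-y_p$. For $h>0$, this function vanishes before $\tau$, equals $-z$ on $[\tau,\tau+h]$, and solves $L_{\theta_p(t)}w=0$ afterwards.

We choose $h$ according to the largest term of the rate. Below, $a\in(0,1)$ is a small constant.

*The term $s_k$.* Take $h=as_k$, $u=w$ and $e=0$. By (19), $|w^{(n)}|\lesssim h^k$ on $[\tau,\tau+h]$, and the state of $w$ at $\tau+h$ is $O(h^{k+1})$. Hence $\|w\|_H\lesssim h^{k+1/2}$ and $\Delta\lesssim a^{k+1/2}$.

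*The second terms of $r_k$, and of $R_k$ for $k<n$.* These exceed $s_k$ only if $s_k<\ell$, and they are then at most $\ell$. Suppose that $0<h\le\ell$ and that a number $B$ satisfies

$$|w|\lesssim B\ell^n\ \text{ on }[\tau,\tau+h],\qquad|w^{(i)}(\tau+h)|\lesssim B\ell^{n-i}\quad(i<n). \tag{22}$$

Apply Gronwall's inequality to the scaled state $(\ell^{i-n}w^{(i)})_{i<n}$. It gives $|w^{(i)}|\lesssim B\ell^{n-i}$ for $i\le n$ on $[\tau+h,\tau+h+\ell]\cap[0,1]$. At later times $|w^{(n)}|\lesssim B\ell$.

Let $\chi$ rise smoothly from $0$ at $\tau+h$ to $1$ at $\tau+h+\ell$, with $|\chi^{(i)}|\lesssim\ell^{-i}$. Take $u=\chi w$ and $e=S((1-\chi)w)$. Then $\|u\|_H\lesssim B\sqrt\ell$, and $e$ has $O(\ell/T_s)$ nonzero entries, each $O(B\ell^n)$. Thus $\Delta\lesssim B\sqrt\ell/\varepsilon$.

For (b), (19) gives (22) with $B=h^{k+1}/\ell$. The choice $h=a(\varepsilon\sqrt\ell)^{1/(k+1)}$ yields $\Delta\lesssim a^{k+1}$.

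For (a) with $k<n$, we can take $B=h^{2k+1}\ell^{-k-1}$. Indeed, $h^{n+k-i}\le B\ell^{n-i}$ for $i\le n-k-1$, and the remaining derivatives at $\tau+h$ vanish by (20). The choice $h=a\sqrt{s_k\ell}$ yields $\Delta\lesssim a^{2k+1}$.

*The last two terms of $R_n$.* For $k=n$, (20) says that $y_{j-1}$ and $y_j$ have the same state at $\tau+h$ as well as at $\tau$. For either sign of $h$, the function $w$ therefore vanishes outside the open interval between these times, and $|w|\lesssim h^{2n}$. Take $u=0$ and $e=Sw$.

If $(\varepsilon\ell^n)^{2/(4n+1)}\ge T_s$, let $h=a(\varepsilon\ell^n)^{2/(4n+1)}$. Then

$$\Delta^2\lesssim h^{4n}(h+T_s)(\varepsilon\ell^n)^{-2}\lesssim a^{4n}.$$

Otherwise let $h=\pm T_s/2$, with the sign chosen so that the open interval contains no sampling instant. Then $\Delta=0$.

In every case $h\to0$ as $\varepsilon+T_s\to0$. Choosing first $a$ and then $c$ small, Lemma 11 gives $\mathrm{TV}\le1/2$. The events $|\hat\tau-\tau|<|h|/2$ and $|\hat\tau-\tau-h|<|h|/2$ are disjoint, so their respective probabilities under $P_p$ and $P_{p'}$ sum to at most $3/2$. This proves the last assertion. □

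For $k<n$, the condition in Theorem 10(b) holds throughout a neighborhood of $p^\circ$ for some $\gamma>0$, and Theorem 10(a) covers $k=n$. Hence, for Gaussian noise, $R_k$ is the local minimax rate in probability at $p^\circ$. If $\mathcal P$ contains an interior activity with contact of order $n$, then $R_n$ is the minimax rate over all of $\mathcal P$. At $p^\circ$ itself the same estimator attains $r_k$, which is the limit of resolution even when everything except the switching time is known.

## 6. CONCLUSIONS

For admissible activities with small noise intensities and sampling period, we have bounded the segmentation error for every balance between process noise, measurement noise and sampling. For Gaussian noise the bounds are sharp at interior activities. Not knowing the parameters, the number of switches or the noise levels costs only a constant factor. The hardest switches are those at which two movemes pass through the same state twice in quick succession.

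The estimator requires a global minimization over a compact set, and we have not studied its computational cost or its behavior on recorded movements. Limit distributions, and dwell times that shrink with the noise, are natural next questions.
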